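# The Activation Function Sets the Price of Learning an Arm Group Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural bandit with an arm group graph must estimate its graph from the contexts it sees while playing. The existing analysis treats the graph error as a separate additive cost and assumes that every group appears in every round. We let groups appear only once every $M$ rounds and determine the minimax regret, up to logarithms, for every Lipschitz activation function. Let $d$ be the effective dimension under the true graph. The regret is $\sqrt{dT}+\sqrt{MT}$ plus an interaction term, which is governed by how well polynomials approximate the activation on short intervals. For ReLU the total is $\min\{T,\sqrt{dMT}\}$, so no algorithm can make the two costs add. For ELU the interaction term is $\min\{T,M\sqrt d\}$, and for the sigmoid it disappears. The lower bound hides a systematic error in features of the context distributions that samples cannot resolve. The upper bound combines debiased graph features with a cascade of regressions that keeps their sampling noise from being amplified.

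## 1 Introduction

In many contextual bandit problems the arms come in groups, such as genres of films, and feedback on one group is informative about related groups. Qi, Ban and He [1] model this with an *arm group graph*. Each group has its own context distribution, and edge weights compare the kernel mean embeddings of these distributions. A graph neural network then turns the graph and a context into features that predict the reward. Since the distributions are unknown, the graph has to be learned during play.

This paper asks what learning the graph costs. The $\widetilde O(d\sqrt T)$ regret bound of [1] assumes that every group is displayed in every round. Sharing matters most, however, when groups are numerous and each is seen rarely. If a group is displayed once every $M$ rounds, its position in the graph is known at time $t$ only to accuracy $\sqrt{M/t}$.

There are two natural guesses for the resulting regret. A learner who knows the graph pays about $\sqrt{dT}$, and one who knows the reward model pays about $\sqrt{MT}$. The error decomposition in [1] suggests that these costs add. On the other hand, the graph error also enters the training data. Errors in features can be amplified by $\sqrt d$ [8, 9], which suggests $\sqrt{dMT}$. The known examples of amplification use adversarial errors, whereas the graph error is sampling noise, so they do not decide the question.

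Both guesses turn out to be correct for some networks, and the activation function decides between them. The following rates hold up to logarithms and are capped at $T$.

| Activation | Minimax regret |
|---|---|
| ReLU | $\sqrt{dMT}$ |
| singularity of order $s\in[1,2]$ | $\sqrt{dT}+\sqrt{MT}+\sqrt d\,M^{s/2}T^{1-s/2}$ |
| singularity of order $s\ge2$ (ELU has $s=2$) | $\sqrt{dT}+\sqrt{MT}+Md^{1/s}$ |
| sigmoid, tanh, softplus | $\sqrt{dT}+\sqrt{MT}$ |

For example, take $d=M=\sqrt T$. Sigmoid networks then admit regret $T^{3/4}$. So do ReLU networks if either the graph or the reward model is revealed. If neither is revealed, their regret is nearly linear.

The contributions are as follows.

- We give one formula for the minimax regret that covers every Lipschitz activation (Theorem 5.1).
- We give an algorithm, AGG-Cascade, for any Lipschitz feature map, including deep multi-hop networks. Only the polynomial approximation error of the map is amplified, and for given $d$ and $M$ the number of groups enters logarithmically (Theorem 5.5).
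- We prove that this amplification is unavoidable, already with one hop and one hidden layer (Theorem 5.8).

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 describes the algorithm, Section 5 proves the bounds, and Section 6 derives the table. Section 7 concludes.

## 2 Related Works

**Bandits with shared structure.** Deshmukh, Dogan and Scott [2] estimate task similarity by kernel mean embeddings, but their regret theorem assumes that the similarity is known. AGG-UCB [1] combines this estimate with NeuralUCB [3] and is our starting point. Other graph-based kernel and neural bandits take their graphs as given [4, 5]. With exact features, the level scheme of Auer [6] gives regret $\widetilde O(\sqrt{dT})$ [7]. We use it as our outer loop.

**Inexact features.** Du et al. [8] and Lattimore, Szepesvári and Weisz [9] show that a uniform error $\varepsilon$ can cost $\varepsilon\sqrt d$ per round. We borrow their nearly orthogonal arms. Takemura et al. [10] attain $\widetilde O(\sqrt{dT}+\varepsilon\sqrt d\,T)$ with a level scheme that need not know $\varepsilon$, an idea we also use. Applied to a plug-in graph, a bound of this form gives $\sqrt{dMT}$ whatever the activation. Maran and Szepesvári [11] sharpen such guarantees for particular kernels. Bandits with noisy or partly observed contexts are studied in [12–14]. To our knowledge, no earlier lower bound shows amplification when the model is correct and the features are merely estimated from samples.

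**Functional estimation.** Polynomial approximation and priors with matching moments are standard tools for estimating nonsmooth functionals [15–17]. Evaluating a polynomial expansion on independent subsamples is also known; see [18]. We need two further steps. For the upper bound, feature noise must be controlled although it determines which arms are played. For the lower bound, the priors must fix the value of the functional exactly, since rewards could otherwise tell them apart.

## 3 Problem Definition and Notation

**Arms.** There are $N$ groups. Group $c$ has an unknown distribution $\mathcal D_c$ on a Euclidean unit ball. In round $t\le T$ a nonempty set of groups is displayed, each with one arm whose context is drawn independently from $\mathcal D_c$. The learner sees these contexts and plays one arm.

The displayed sets are fixed in advance. Let $n_c(t)$ count the displays of $c$ up to round $\min\{t,T\}$. We assume *revisit time* $M\le N$, meaning that
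$$n_c(t)\ge t/M,\qquad n_c(2t)\le4n_c(t)\qquad\text{for all $c$ and all } t=2^iM\le T,\ i\ge 0 .$$
Cycling through the groups $K$ at a time gives $M=N/K$. The analysis in [1] has $M=1$.

**Graph.** Let $k_{\mathcal G}(x,x')=\langle\psi(x),\psi(x')\rangle$ be a kernel with $\|\psi\|\le1$, and let $\mu_c=\mathbb E_{\mathcal D_c}\psi(x)$. As in Section 5 of [1], the adjacency matrix is $A_{cc'}=\langle\mu_c,\mu_{c'}\rangle/N$. A $k$-hop network sees the graph, for group $c$, through
$$u_c=\sqrt N A^ke_c=B\mu_c,\qquad B=U(U^*U)^{k-1},\qquad (Uf)_c=\langle\mu_c,f\rangle/\sqrt N .$$
Here $\|U\|\le1$, so $\|u_c\|\le1$. The factor $\sqrt N$ keeps the input from vanishing as $N$ grows. The unscaled model is a special case, since the first layer can absorb $N^{-1/2}$.

**Rewards.** As in Lemma 5.1 of [1], rewards are linear in features computed on the true graph. An arm $a$ with group $c$ and context $x$ has mean reward
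$$h_a=\langle\theta,\phi_a\rangle,\qquad\phi_a=\Phi(u_c;c,x),\qquad\|\theta\|\le1,\quad\|\phi_a\|\le1,$$
and standard Gaussian noise. The map $\Phi$ takes values in a Hilbert space and is 1-Lipschitz in $u\in\mathbb R^N$. The learner knows everything except $\theta$ and the distributions. We write $R(T)$ for the expected regret against the best displayed arms.

The *effective dimension* is at most $d$ if, almost surely, any $T$ or fewer displayed arms satisfy
$$\log\det(I+\operatorname{Gram}(\phi_a))\le\gamma:=d\log(1+T).$$

**Networks.** Let $\sigma:\mathbb R\to\mathbb R$ be 1-Lipschitz. A *$\sigma$-layer* has neurons indexed by a probability space $\Omega$ and maps $z$ to $\sigma(Wz+t)-t'\in L^2(\Omega)$. Here $t,t'$ are biases, and $W$ is linear with
$$\mathbb E_\Omega (Wz)^{2r}\le r^r\|z\|^{2r}\qquad(r=1,2,\dots).\tag{1}$$
This includes finite layers whose weight vectors have norm at most one, and infinitely wide layers with standard Gaussian weights.

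A *$\sigma$-network* of depth $D$ computes $\Phi(u;c,x)$ by applying $D$ such layers to $u\otimes x$. At any point it may multiply by a constant in $(0,1]$, or concatenate a vector that depends only on $(c,x)$, which is a skip connection. Up to scaling, this covers the wide limit of the gradient features in [1]. Under the initialization used there, the gradient is dominated by the last hidden layer (Lemma A.4 of [1]).

With $L=\lceil3\log_2T\rceil$, define the local approximation error
$$\beta_\sigma(\ell)=\sup_{t_0\in\mathbb R}\ \inf_{\deg p\le L}\ \sup_{|t|\le\ell}|\sigma(t_0+t)-p(t)| .$$
It is nondecreasing and at most $\ell$.

Fix constants $k_0,D\ge1$. Let $R^*_\sigma(d,M,T)$ be the minimax regret over instances with $N\le T^3$, $k\le k_0$, revisit time $M$, effective dimension at most $d$, and a $\sigma$-network of depth at most $D$.

## 4 Proposed AGG-Cascade Framework

### 4.1 Overview

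The algorithm needs only the following property, in which $q\ge1$ and $\beta$ is nondecreasing.

**Assumption 4.1.** For all $u,c,x$ and $\ell>0$ there is a measurably chosen polynomial map $P$ of degree at most $q$ with $\|\Phi(u+v;c,x)-P(v)\|\le\beta(\ell)$ whenever $\|v\|\le\ell$.

We may suppose that this error is also at most $\ell$, because a constant polynomial achieves that. Lemma A.2 verifies the assumption for $\sigma$-networks. Set
$$J=\lceil\log_2T\rceil+2,\qquad F=(2k-1)(q+1)+1+qJ^2,\qquad\iota=10\log(NTF),$$
$$\kappa=400q^3\iota\sqrt F,\qquad\lambda=(128J^2\kappa)^2 .$$

Time is divided into epochs $(T_0,2T_0]$ with $T_0=Mn$ and $n=1,2,4,\dots$. The learner plays arbitrarily until it reaches an epoch with $n\ge F$. At the start of each such epoch it discards past rewards and uses past contexts to build $J^2$ estimates of the feature map, called *replicas*. It then runs Algorithm 1.

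### 4.2 Arm Group Graph Estimation

Split the past contexts of each group into $F$ folds of equal size, dropping any remainder. Each fold gives empirical embeddings $\hat\mu_c$ and hence an operator $\hat U$. Put
$$\delta_c=4\sqrt{F\iota/n_c(T_0)},\qquad\delta=4\sqrt{F\iota/n},\qquad\rho=4k\delta,\qquad\ell=eq^2\rho .$$
Form $\hat B_0,\dots,\hat B_q$ by replacing each of the $2k-1$ factors of $B$ with its estimate from a separate fold. One more fold gives pilot embeddings $\hat\mu_c^0$ and pilot rows $u_c^0=\hat B_0\hat\mu_c^0$. We call all these folds *shared*.

### 4.3 Debiased Arm Embedding

For an arm $a=(c,x)$, let $P$ be the polynomial of Assumption 4.1 at $u_c^0$ with radius $\ell$. Write $P(v)=\sum_{r\le q}P_r[v,\dots,v]$ with $P_r$ symmetric and $r$-linear, and define
$$\tilde P(v_1,\dots,v_q)=\sum_{r=0}^qP_r[v_1,\dots,v_r].$$
This map is affine in each argument, and $\tilde P(v,\dots,v)=P(v)$.

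Each replica owns $q$ of the remaining folds. Let $\tilde\mu_{c,i}$ be the empirical embedding from its $i$-th fold, projected onto the ball of radius $2\delta_c$ around $\hat\mu_c^0$. The replica assigns to $a$ the feature
$$\hat\phi_a=\tilde P\big(\hat B_1\tilde\mu_{c,1}-u_c^0,\ \dots,\ \hat B_q\tilde\mu_{c,q}-u_c^0\big).$$

### 4.4 Reward Estimation and Arm Pulling

Debiasing alone is not enough. Regression weights computed from a replica are correlated with its noise, so an arm can appear well predicted when it is not. A second replica can check the weights, but once failed checks influence play, that replica is no longer independent either. We therefore chain $J$ replicas. The number of failed checks falls geometrically along the chain, so the last replica never influences play.

Regard all arms displayed in the epoch as distinct, and index basis vectors $e_a$ by them. There are $J$ levels, each with $J$ stages. Every stage has its own replica and an initially empty list of played arms. Within a level, write $S_j$ for the list of stage $j$ and $\hat\phi^j$ for its replica, and put
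$$\hat\Phi_jv=\sum_av_a\hat\phi_a^j,\qquad Q_j(v)=\lambda\|v\|^2+\|\hat\Phi_jv\|^2 .$$

**Algorithm 1 (one round).** Let $\mathcal A$ be the displayed arms. For each level $l=0,\dots,J-1$, set $\Delta=2^{-l}$ and $\tau_j=(1+j/J)\Delta$, and do the following.

1. Set $v_a^0=e_a$ for $a\in\mathcal A$.
2. For $j=1,\dots,J$:
   - For each $a\in\mathcal A$, let $v_a^j$ minimize $Q_j$ over $v_a^{j-1}+\operatorname{span}\{v_s^{j-1}:s\in S_j\}$. Write $v_a^j=e_a-w_a^j$.
   - If $Q_j(v_a^j)>\lambda+\tau_j^2$ for some $a$, play the first such arm. Store it in $S_j$ with its vector $v_a^{j-1}$ and reward $r_a$, and end the round.
3. Put $\hat h_a=\sum_s(w_a^J)_s\,r_s$. Remove from $\mathcal A$ the arms with $\hat h_a<\max_{\mathcal A}\hat h-8\Delta$.

If no level ends the round, play any remaining arm.

Set $w_a^0=0$. By induction, $w_a^j$ is supported on the arms stored in $S_1,\dots,S_j$ before the current round. In particular,
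$$Q_j(v_a^j)=\lambda+\lambda\|w_a^j\|^2+\|\hat\Phi_jv_a^j\|^2 .\tag{2}$$

## 5 Theoretical Analysis

For $z>0$ define, with $n$ ranging over integers,
$$\mathcal R(z)=\sqrt{dT}+\sqrt{MT}+\max_{1\le n\le T/M}Mn\,\min\Big\{1,\ \sqrt d\,\beta_\sigma\big(z/\sqrt n\big)\Big\}.$$

**Theorem 5.1.** *Let $\sigma$ be nonconstant and 1-Lipschitz. There is $C=C(\sigma,k_0,D)$ such that, with $\Lambda=(\log T)^C$, all integers $T\ge C$ and $1\le d,M\le T$ satisfy*
$$\Lambda^{-1}\,\mathcal R(\Lambda^{-1})\ \le\ R^*_\sigma(d,M,T)\ \le\ \Lambda\,\mathcal R(\Lambda).$$

We use Hoeffding's inequality in Hilbert space [19]. For independent centered $X_i$ with $\|X_i\|\le c_i$,
$$\Big\|\sum_iX_i\Big\|\le\Big(2\iota\sum_ic_i^2\Big)^{1/2}\quad\text{except with probability }2e^{-\iota}.\tag{3}$$
The upper bound invokes (3), or its Gaussian analogue, at most $4NT^2F$ times. All these events hold together with probability at least $1-1/T$, so their failure adds at most 2 to the regret.

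### 5.1 Confidence Bound

Fix an epoch with $n\ge F$. Condition on the contexts displayed in it, which are independent of the folds.

#### 5.1.1 Bounding the graph estimation error

Write $\hat\phi_a=\bar\phi_a+\xi_a$, where $\bar\phi_a$ is the conditional mean given the shared folds. Put
$$\varepsilon=100kq^3\delta,\qquad b=\beta(\ell)+\varepsilon/\sqrt N .$$

**Lemma 5.2.** *Outside the failure events for the shared folds, and conditionally on these folds, the replicas are independent and satisfy:*

- *(a) $\|\xi_a\|\le\varepsilon$ and $\|\bar\phi_a-\phi_a\|\le\varepsilon$ for every arm;*
- *(b) $|h_a-\langle\theta,\bar\phi_a\rangle|\le b$ for every arm;*
- *(c) for each fixed $w$, $\|\sum_aw_a\xi_a\|\le\kappa\|w\|$ except with probability $2e^{-\iota}$.*

**Proof.** Independence holds because the replicas use disjoint folds. By (3), every shared fold has $\|\hat\mu_c-\mu_c\|\le\delta_c\le\delta$. Thus $\|\hat U-U\|\le\delta$ and $\|\hat B_i-B\|\le(2k-1)\delta$, while $\|\hat B_i\|\le1$. The vectors
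$$v_i=\hat B_i\tilde\mu_{c,i}-u_c^0,\qquad v_i'=\hat B_i\mu_c-u_c^0,\qquad v^*=u_c-u_c^0$$
therefore have norm at most $\rho$. On this ball $\tilde P$ is $10q^2$-Lipschitz in each argument, by Lemma A.1. Conditional independence of the $v_i$ gives $\bar\phi_a=\tilde P(\mathbb Ev_1,\dots,\mathbb Ev_q)$.

(a) We have $\|v_i-\mathbb Ev_i\|\le4\delta_c$, so
$$\|\xi_a\|\le40q^3\delta_c\le\varepsilon .\tag{4}$$
Also $\|\bar\phi_a-\phi_a\|\le\|\bar\phi_a-P(v^*)\|+\ell\le20q^3\rho+\ell\le\varepsilon$.

(b) The projection defining $\tilde\mu_{c,i}$ acts with probability at most $2e^{-\iota}$, so $\|\mathbb Ev_i-v_i'\|\le4e^{-\iota}$. Changing the arguments of $\tilde P$ one at a time gives
$$\big\langle\theta,\tilde P(v_1',\dots,v_q')-P(v^*)\big\rangle=\sum_{i=1}^q\big\langle g_i,(\hat B_i-B)\mu_c\big\rangle .$$
Here $g_i$ is independent of the folds used in $\hat B_i$, and $\|g_i\|\le10q^2$ on the event above.

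Now change the factors of $B$ one at a time. Each summand splits into $2k-1$ terms of the form
$$\langle y,(\hat U-U)f\rangle=N^{-1/2}\sum_{c'}y_{c'}\langle\hat\mu_{c'}-\mu_{c'},f\rangle,$$
where $(y,f)$ is independent of this $\hat U$ and $\|y\|\|f\|\le\|g_i\|$. By (3), each term is at most $\|g_i\|\delta/\sqrt N$ in absolute value. The total error is at most $40q^3e^{-\iota}+20kq^3\delta/\sqrt N+\beta(\ell)\le b$.

(c) The sums $\sum_{a\in c}w_a\xi_a$ over different groups are independent and centered. Group $c$ has at most $3n_c(T_0)$ arms in the epoch. By (4) and Cauchy–Schwarz, its sum has squared norm at most
$$(40q^3)^2\cdot48F\iota\sum_{a\in c}w_a^2 .$$
Apply (3). ∎

Part (c) uses a special feature of the model. Arms of one group share their feature error, but a group with many arms also has many samples, and the two effects cancel.

#### 5.1.2 Bounding the number of exploratory plays

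Generate the reward noise from an independent array $\eta_{t,l}$, using $\eta_{t,l}$ when round $t$ ends at level $l$. This does not change the law of the process.

Order the stages as Algorithm 1 visits them. No stage reads anything stored by a later stage. By induction over rounds, the arms that reach a given stage during the epoch, and their incoming vectors, are functions of earlier replicas and of the noise at earlier levels. They are therefore independent of that stage's replica. Likewise, the weights $w_a^J$ of level $l$ are independent of $(\eta_{t,l})_t$.

Write $\Xi_jv=\sum_av_a\xi_a^j$. By Lemma 5.2(c) and a Gaussian tail bound, we may assume that
$$\|\Xi_jw_a^{j-1}\|\le\kappa\|w_a^{j-1}\|,\qquad\Big|\sum_s(w_a^J)_s(r_s-h_s)\Big|\le\sqrt{2\iota}\,\|w_a^J\|\tag{5}$$
for every arm that reaches stage $j$ or step 3, respectively. Call a level *good* if
$$\Delta\ge\Delta_*:=\max\Big\{64J^2\varepsilon,\ (1+5\sqrt\gamma)\,b,\ \sqrt{\lambda\gamma/T_0}\Big\}.$$

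**Lemma 5.3.** *At a good level, $S_J$ stays empty and $\sum_j|S_j|\le6\lambda\gamma/\Delta^2$.*

**Proof.** Let $m_j$ be the final size of $S_j$, and let $\bar\varepsilon=\Delta/(32J^2)$. An arm that reaches stage $j\ge2$ has passed stage $j-1$, so (2) gives $\|w_a^{j-1}\|\le2\Delta/\sqrt\lambda$. This bound is trivial for $j=1$. By (5), every arm reaching stage $j$ has
$$\|\Xi_jv_a^{j-1}\|\le\varepsilon+2\kappa\Delta/\sqrt\lambda\le\bar\varepsilon .\tag{6}$$

For $a\in S_j$ put $p_a=(\sqrt\lambda\,w_a^{j-1},\ \hat\Phi_jv_a^{j-1})$. The vectors $w_a^{j-1}$ vanish on $S_j$. Hence the Gram matrix of $(v_a^{j-1})_{a\in S_j}$ under $Q_j$ is $\lambda I+\operatorname{Gram}(p_a)$. The $v_a^j$ are their Gram–Schmidt residuals, and each failed the test. Therefore
$$m_j\log(1+\tau_j^2/\lambda)\le\log\det\big(I+\operatorname{Gram}(p_a)/\lambda\big).\tag{7}$$
We bound the right side using $\log\det(I+X+Y)\le\log\det(I+X)+\log\det(I+Y)$ for $X,Y\succeq0$.

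*The first stage.* Here $\operatorname{Gram}(p_a)\preceq2\operatorname{Gram}(\phi_a)+2\operatorname{Gram}(\hat\phi_a^1-\phi_a)$. So (7) gives $m_1\Delta^2/(2\lambda)\le\gamma+8m_1\varepsilon^2/\lambda$, and thus $m_1\le4\lambda\gamma/\Delta^2$.

*Later stages.* Let $j\ge2$ and $a\in S_j$. Write
$$v_a^{j-1}=v_a^{j-2}-\sum_{s\in S_{j-1}}\alpha_{a,s}v_s^{j-2},$$
with zero coefficients for arms stored after $a$. The vector $\alpha_a$ is the restriction of $w_a^{j-1}$ to $S_{j-1}$, so $\|\alpha_a\|\le2\Delta/\sqrt\lambda$. Let $E$ have columns $\Xi_{j-1}v_s^{j-2}$ for $s\in S_{j-1}$. Then
$$\hat\Phi_jv_a^{j-1}=\hat\Phi_{j-1}v_a^{j-1}+\Xi_jv_a^{j-1}-\Xi_{j-1}v_a^{j-2}+E\alpha_a .\tag{8}$$

By (6), $\|E\|_F^2\le m_{j-1}\bar\varepsilon^2$. Let $V$ be spanned by the left singular vectors of $E$ whose singular values exceed $\sqrt\lambda/(8J)$. Then
$$\dim V\le64J^2m_{j-1}\bar\varepsilon^2/\lambda,$$
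and $E\alpha_a$ is within $\Delta/(4J)$ of $V$.

Since $a$ passed stage $j-1$, equations (2), (6) and (8) show that the distance from $p_a$ to $\{0\}\times V$ is at most
$$\tau_{j-1}+2\bar\varepsilon+\frac\Delta{4J}\le\tau':=\tau_j-\frac{\Delta}{2J}.$$
They also give $\|p_a\|\le4\sqrt T$. Split $p_a$ orthogonally along $\{0\}\times V$, and apply Hadamard's inequality to the perpendicular part. The right side of (7) is then at most
$$m_j\log(1+\tau'^2/\lambda)+\dim V\cdot\log(1+4T^2).$$
Now $\log(1+4T^2)\le2J$, and
$$\log\frac{\lambda+\tau_j^2}{\lambda+\tau'^2}\ge\frac{\tau_j^2-\tau'^2}{2\lambda}\ge\frac{\Delta^2}{2J\lambda}.$$
It follows that $m_j\le256J^4(\bar\varepsilon/\Delta)^2m_{j-1}=m_{j-1}/4$. Hence $m_J\le4^{1-J}T<1$ and $\sum_jm_j\le\frac43m_1$. ∎

#### 5.1.3 Combining the errors

**Lemma 5.4.** *At a good level, every estimate computed in step 3 satisfies $|\hat h_a-h_a|\le4\Delta$.*

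**Proof.** Since $S_J$ is empty, $v:=v_a^J$ equals $v_a^{J-1}$, so (6) applies to it. Together with (2), this gives
$$\Big\|\sum_sv_s\bar\phi_s\Big\|\le\|\hat\Phi_Jv\|+\|\Xi_Jv\|\le2\Delta+\bar\varepsilon .$$
Also $\|w_a^J\|\le2\Delta/\sqrt\lambda$, so Lemma 5.3 and Cauchy–Schwarz give $\|v\|_1\le1+5\sqrt\gamma$. By Lemma 5.2(b) and (5),
$$|h_a-\hat h_a|\le2\Delta+\bar\varepsilon+(1+5\sqrt\gamma)b+2\Delta\sqrt{2\iota/\lambda}\le4\Delta .\qquad∎$$

### 5.2 Regret Bound

**Theorem 5.5.** *Under Assumption 4.1, there is $\Lambda_0$, polynomial in $k$, $q$ and $\log(NT)$, such that AGG-Cascade satisfies*
$$R(T)\le\Lambda_0\Big[\sqrt{dT}+\sqrt{MT}+\max_{1\le n\le T/M}Mn\min\big\{1,\sqrt d\,\beta(\Lambda_0/\sqrt n)\big\}\Big].$$
*The algorithm does not need to know $d$.*

**Proof.** The initial arbitrary rounds cost $O(MF)=O(F\sqrt{MT})$. Consider a later epoch with $\Delta_*\le1$. By Lemma 5.4, the best arm survives every good level, and the survivors of such a level are within $16\Delta$ of it.

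A play at a good level therefore costs at most $32\Delta$. By Lemma 5.3, these plays cost at most $384\lambda\gamma/\Delta_*\le384T_0\Delta_*$ in total. Every other play has survived the finest good level, where $\Delta<2\Delta_*$, and costs at most $32\Delta_*$.

Thus every epoch costs at most $416\,T_0\min\{1,\Delta_*\}$. Since $Nn\ge T_0$,
$$\Delta_*\le\operatorname{poly}(k,q,\iota)\Big[\sqrt{d/T_0}+n^{-1/2}+\sqrt d\,\beta(\ell)\Big],\qquad\ell\le\operatorname{poly}(k,q,\iota)/\sqrt n .$$
Sum over the $O(\log T)$ epochs. ∎

For a $\sigma$-network, Lemma A.2 gives $q=L^D$ and $\beta(\ell)=D\beta_\sigma(8\sqrt L\,\ell)+24D\sqrt L\,\ell\,2^{-L}$. The second term is absorbed by $\sqrt{MT}$ because $2^{-L}\le T^{-3}$. This proves the upper bound of Theorem 5.1.

### 5.3 Lower Bound

The plan is to use the graph to cancel the reward information carried by all suboptimal arms, without leaving a trace in their contexts. Two lemmas, proved in Appendix B, make this possible. Let $H=16L^4$.

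**Lemma 5.6 (an oscillating network).** *Let $0<\zeta\le1/10$ and $\beta_0=\beta_\sigma\big(\zeta/(54H^3L)\big)$, and suppose $\beta_0\ge2^{-L}$. There is a function $g(t)=\sum_{j=1}^m\nu_j\sigma(t+t_j)$ with the following properties.*

- *It has $m\le3H(L+2)$ terms, with $\sum|\nu_j|\le1$ and $\sum\nu_j=0$.*
- *All $t_j$ lie within $2\zeta$ of one point $t_0$, and $|g|\le1$ on $\mathbb R$.*
- *On each of the $H$ equal subintervals of $[-\zeta,\zeta]$, it takes every value in $[-\beta_1,\beta_1]$, where $\beta_1=\beta_0/(54H^2)^2$.*

**Lemma 5.7 (hiding a level set).** *Let $I=[-\frac1{2\sqrt n},\frac1{2\sqrt n}]$, and let $Y\subset I$ meet each of its $H$ equal subintervals. For a prior $\pi$ on $I$, let $\mathbb P_\pi$ be the law of $n$ random signs that are independent with mean $\alpha$, given $\alpha\sim\pi$. Some prior $\pi$ on $Y$ satisfies $\mathrm{TV}(\mathbb P_\pi,\mathbb P_{\mathrm{unif}})\le2^{-L}$.*

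We also use the standard bound for one raised arm [20]. Suppose that in each of $T_0$ rounds, $K$ of the arms carry the labels $1,\dots,K$. One label, chosen uniformly, has its mean raised by $\Delta/4$ in all rounds. By the chain rule for divergence and Pinsker's inequality, any learner plays that label in expectation at most
$$T_0\Big(\frac1K+\frac\Delta8\sqrt{T_0/K}\Big)\le\frac{T_0}4\quad\text{times, provided }K\ge\max\{8,T_0\Delta^2\}.\tag{9}$$

**Theorem 5.8.** *The lower bound of Theorem 5.1 holds already for one hop, one finite hidden layer with a skip connection, the kernel $k_{\mathcal G}(x,x')=e^{-\|x-x'\|^2}$, and $O(dM)$ arms per round.*

**Proof.** In all instances below, the groups form $M$ blocks that are displayed cyclically. It suffices to treat the three terms of $\mathcal R$ separately.

*The interaction term.* Fix $n\le T/M$ and count regret only in the first $T_0=Mn$ rounds. Each block has $K$ *anchor* groups and $K$ *regular* groups, the latter labeled $1,\dots,K$. The number $K\le T+9$ is chosen below.

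Random sign vectors provide unit vectors $y_1,\dots,y_K\in\mathbb R^{\lfloor d/2\rfloor}$ with
$$|\langle y_i,y_j\rangle|\le\omega:=C_1\sqrt{\log T/d}\qquad(i\ne j),$$
where $C_1\ge1$ is absolute. An anchor always has context $e_1$. A regular group $c$ with label $i$ has context $(\chi,1,y_i)/\sqrt3$, where $\chi$ is a random sign with mean $\alpha_c$.

Let $w\in\mathbb R^N$ be the unit vector that is positive and constant on the anchors and zero elsewhere. Put $s=\langle w\otimes e_2,u_c\otimes x\rangle$. Then $s=0$ for an anchor. For a regular group,
$$s=\frac{\mathbb E_{\mathcal D_c}k_{\mathcal G}(x,e_1)}{\sqrt6}=c_0+c_1\alpha_c,\qquad c_0=\frac{\cosh(2/\sqrt3)}{e^2\sqrt6},\quad c_1=\frac{\sinh(2/\sqrt3)}{e^2\sqrt6}.$$
Both constants lie in $(0,1/10)$. Take $\zeta=c_1/(2\sqrt n)$ in Lemma 5.6. For large $C$, we have $\beta_0\ge\beta_\sigma(\Lambda^{-1}/\sqrt n)$.

If $\beta_0<2^{-L}$ or $d<6H(L+2)+4$, then $Mn\sqrt d\,\beta_0$ is at most $\sqrt{MT}$ times a power of $\log T$. That term is treated below, so assume neither holds.

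Build a hidden layer with neurons $\sigma(s-c_0+t_j)-\sigma(t_0)$, giving neuron $j$ probability $|\nu_j|/\|\nu\|_1$. Concatenate $x$ and divide by $\sqrt2$. The features have norm at most one and dimension at most $d$, so their effective dimension is at most $d$. Put
$$\Delta=\min\{1,\beta_1/\omega\},\qquad K=\lceil8+T_0\Delta^2\rceil\le9+dM .$$

For a label $i^*$, take the output weights
$$\theta=\frac{\sqrt2}4\Big(\big(\|\nu\|_1\operatorname{sign}\nu_j\big)_j,\ \sqrt3\,(0,1,\Delta y_{i^*})\Big),\qquad\|\theta\|^2\le7/8 .$$
Anchors then have mean $g(-c_0)/4\le1/4$. A regular group with label $i$ has mean
$$\tfrac14\big[1+g(c_1\alpha_c)+\Delta\langle y_{i^*},y_i\rangle\big].$$

Draw $i^*$ uniformly. Given $i^*$, draw the $\alpha_c$ independently from the priors of Lemma 5.7 on the level sets
$$\{\alpha:g(c_1\alpha)=-\Delta\langle y_{i^*},y_i\rangle\}\quad(i\ne i^*),\qquad\{\alpha:g(c_1\alpha)=0\}\quad(i=i^*).$$
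These sets meet every subinterval because $\Delta\omega\le\beta_1$. For every draw, label $i^*$ has mean $(1+\Delta)/4$, and all other labels have mean exactly $1/4$.

Each group is displayed $n$ times. For each $i^*$, the joint law of all displayed signs is therefore within $KM2^{-L}\le1/4$ in total variation of one law that does not depend on $i^*$. Switching to that law changes the expected number of plays of $i^*$ by at most $T_0/4$. After the switch the signs are independent side randomness, so (9) applies.

The learner thus misses $i^*$ at least $T_0/2$ times in expectation. Its regret is at least
$$\frac{T_0\Delta}8\ \ge\ (\log T)^{-O(1)}\,Mn\min\{1,\sqrt d\,\beta_0\}.$$

*The term $\sqrt{MT}$.* Take $n=\lfloor T/M\rfloor$, $K=2$ and $y_i=0$, with a single centered neuron and no skip connection. In each block, independently, set the two sign means to $(\alpha,-\alpha)$ or $(-\alpha,\alpha)$ with equal probability. Here $\alpha=c_\sigma/\sqrt n$ for a small constant $c_\sigma$.

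Since $\sigma$ is nonconstant and Lipschitz, for every small length there is an interval of that length on which $\sigma$ changes by a proportional amount. Choose the bias so that the two regular groups differ in reward by $\Omega(\alpha)$. Choose the sign of $\theta$ so that the anchors' reward is at most the midpoint of the two.

Flipping one block changes the law of all observations by divergence $O(n\alpha^2)$, which is a small constant. By Pinsker's inequality, the best arm is missed with probability at least $1/4$ in each of the $Mn$ rounds. The regret is $\Omega(Mn\alpha)=\Omega(\sqrt{MT})$.

*The term $\sqrt{dT}$.* For $d<8$ the previous case suffices. Otherwise give each block $d$ groups with the fixed contexts $e_1,\dots,e_d$, and let the hidden layer output zero. Take $\theta=\frac14\sqrt{d/T}\,e_{i^*}$ on the skip connection and apply (9). ∎

This completes the proof of Theorem 5.1.

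## 6 Rates for Specific Activations

We now evaluate $\beta_\sigma$. We use Bernstein's theorem [21]: for each $s>0$, the error of the best approximation of $t_+^s$ on $[-1,1]$ by polynomials of degree $L$ is of order $L^{-s}$.

**ReLU.** Scaling gives $\beta_\sigma(\ell)=\widetilde\Theta(\ell)$. The interaction term is then $\max_nM\min\{n,\sqrt{dn}\}$ up to logarithms, so
$$R^*_\sigma=\widetilde\Theta\big(\min\{T,\sqrt{dMT}\}\big).$$
Regret stays nearly linear until each group has been displayed about $d$ times.

**Singularities of order $s\ge1$.** Suppose the Taylor remainders of $\sigma$ are uniformly $O(\ell^s)$ on intervals of length $\ell$. Suppose also that, near zero, $\sigma$ is a polynomial plus a nonzero multiple of $t_+^s$. Then $\beta_\sigma(\ell)=\widetilde\Theta(\ell^s)$ for small $\ell$, and the interaction term is $\max_nM\min\{n,\sqrt d\,n^{1-s/2}\}$.

For $s\le2$ the maximum is at $n\approx T/M$. For $s\ge2$ it is at $n\approx\min\{T/M,d^{1/s}\}$. These are the two middle rows of the table.

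ELU equals $t+\frac12(-t)_+^2+O(|t|^3)$ near zero and has a Lipschitz derivative, so the same bounds hold with $s=2$. It satisfies the smoothness assumption of [1]. That assumption is therefore not enough to make the two costs add.

**Analytic activations.** For sigmoid, tanh and softplus, $\sigma'$ extends to a bounded analytic function on a strip. Cauchy's estimates give $\beta_\sigma(\ell)=O(2^{-L})$ for $\ell$ below a constant. The interaction term is $\widetilde O(M)$, and
$$R^*_\sigma=\widetilde\Theta\big(\sqrt{(d+M)T}\big).$$
For these networks, learning the graph costs only logarithmic factors whenever $M\le d$.

## 7 Conclusion

The error in an estimated arm group graph has two parts. Its sampling noise can be kept from being amplified by the effective dimension. The bias left after the best polynomial correction cannot, and the activation function determines its size. This gives the minimax regret for every Lipschitz activation, from an additive cost for the sigmoid to a multiplicative one for ReLU.

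The results concern fixed network features and the inner-product graph, as in the analysis of [1], and the logarithmic factors are large. The lower bound chooses the hidden weights, so it does not assert that a randomly initialized ReLU network is equally hard. It also displays up to $O(dM)$ arms per round. The exact rate for much smaller arm sets remains open.

## A Lemmas for Polynomial Approximation

We use two classical facts [21]. Let $p$ have degree at most $q$, with $|p|\le1$ on $[-1,1]$. Then $|p'|\le q^2$ on $[-1,1]$ (Markov), and $|p(t)|\le(2|t|)^q$ for $|t|\ge1$ (Chebyshev).

**Lemma A.1.** *On arguments of norm at most $\rho=\ell/(eq^2)$, the map $\tilde P$ is $10q^2$-Lipschitz in each argument.*

**Proof.** We have $\|P(v)-\Phi(u_c^0;c,x)\|\le2\ell$ for $\|v\|\le\ell$. Apply Markov's inequality $r\ge1$ times along a line through the origin. This gives
$$\|P_r[v,\dots,v]\|\le2\ell\,(q^2\|v\|/\ell)^r/r!.$$
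Polarization costs a factor of at most $r^r/r!\le e^r$, so $\|P_r\|\le2\ell\rho^{-r}/r!$. The Lipschitz constant is at most $\sum_{r\ge1}\|P_r\|\rho^{r-1}\le2(e-1)eq^2\le10q^2$. ∎

**Lemma A.2.** *A $\sigma$-network of depth at most $D$ is 1-Lipschitz in $u$ and satisfies Assumption 4.1 with $q=L^D$ and*
$$\beta(\ell)=D\big[\beta_\sigma(8\sqrt L\,\ell)+24\sqrt L\,\ell\,2^{-L}\big].$$

**Proof.** Every operation is 1-Lipschitz, using (1) with $r=1$ for the layers.

Consider one layer on a ball of radius $2\ell$, and put $\ell'=8\sqrt L\,\ell$. For a neuron whose input at the center is $z$, let $p$ be the best approximation of degree $L$ to $t\mapsto\sigma(z+t)-\sigma(z)$ on $[-\ell',\ell']$. It depends continuously on $z$, and $|p|\le2\ell'$ on this interval. By Chebyshev's bound, its error at any real $t$ is at most
$$\beta_\sigma(\ell')+3\ell'(2|t|/\ell')^L .$$
Substitute $t=Wv$ with $\|v\|\le2\ell$. By (1), the error in $L^2(\Omega)$ is at most $\beta_\sigma(\ell')+3\ell'2^{-L}$.

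Now induct on depth. Suppose a polynomial approximates the preceding part of the network on a ball of radius $\ell$. We may take its error to be at most $\ell$, so its values lie within $2\ell$ of the true value at the center. Compose it with the polynomial just constructed. The degrees multiply and the errors add. The remaining operations are affine. ∎

## B Lemmas for the Lower Bound

**Proof of Lemma 5.6.** Let $\ell=\zeta/(54H^3L)$. Choose $t_0$ at which the approximation error defining $\beta_0$ is at least $0.9\beta_0$. By Chebyshev's alternation theorem, there is a signed measure $\nu$ on $L+2$ points of $[-\ell,\ell]$, of total variation one, that annihilates polynomials of degree at most $L$ and for which
$$g_0(t)=\int\sigma(t_0+t+s)\,\nu(ds)\quad\text{has}\quad g_0(0)\ge0.9\beta_0 .$$
By the definition of $\beta_0$, we have $|g_0|\le\beta_0$ everywhere.

*Step 1: $g_0$ drops nearby.* Let $Z$ be a sum of $L$ independent uniform variables on $[-\ell,\ell]$. The $L$-th derivative of $s\mapsto\mathbb E\sigma(t_0+Z+s)$ is $\ell^{-L}$-Lipschitz. By Taylor's theorem,
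$$\mathbb Eg_0(Z)\le\ell/(L+1)!\le\beta_0/2 .$$
So $g_0(z)\le\beta_0/2$ for some $|z|\le L\ell$. Define $\nabla f(t)=2f(t)-f(t+z)-f(t-z)$. Then $\nabla g_0(0)\ge0.3\beta_0$.

*Step 2: a large value in each subinterval.* Let $s_1,\dots,s_H$ be the midpoints of the subintervals. For $a\in[-1,1]^H$ put
$$G(t)=\frac1{4H}\sum_ja_j\,g_0(t-s_j),\qquad g=\nabla G .$$
Then $|G|\le\beta_0/4$, and $g$ has the first two properties in the lemma.

The value $g(s_j)$ is affine in $a_j$, with slope at least $0.3\beta_0/(4H)$. For uniformly random $a$, it is therefore smaller than $\beta_0/(27H^2)$ in absolute value with probability at most $1/(2H)$. Fix $a$ such that this happens for no $j$.

*Step 3: both signs occur.* Let $r=54H^2$. Summation by parts gives
$$\sum_{|i|<r}(r-|i|)\,g(s_j+iz)=2G(s_j)-G(s_j+rz)-G(s_j-rz)\in[-\beta_0,\beta_0].$$
The term $i=0$ has absolute value at least $2\beta_0$, and the weights sum to $r^2$. Hence some $g(s_j+iz)$ has the sign opposite to $g(s_j)$ and absolute value at least $\beta_0/r^2=\beta_1$. Since $r|z|\le\zeta/H$, this point lies in the same subinterval. The intermediate value theorem gives the third property. ∎

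**Proof of Lemma 5.7.** Keep one point of $Y$ in each subinterval. We first find a prior on $Y$ whose first $L$ moments are those of the uniform law.

Rescale $I$ to $[-1,1]$. If there were no such prior, a separating hyperplane would give a polynomial $p$ of degree at most $L$ that is nonnegative on $Y$ and has negative mean. Normalize it so that $\max|p|=1$. Markov's inequality gives $p\ge-2L^2/H=-1/(8L^2)$ everywhere, so $\max p=1$. It also gives $p\ge1/2$ on an interval of length $1/(2L^2)$. The mean of $p$ is then at least $1/(8L^2)-1/(8L^2)=0$, a contradiction.

Return to the original scale. Relative to uniform signs, the density of $n$ signs with mean $\alpha$ is $\sum_{S\subset[n]}\alpha^{|S|}\prod_{i\in S}\chi_i$. The two mixtures agree in all coefficients with $|S|\le L$. By Parseval's identity, their squared $L^2$ distance is at most
$$\sum_{r>L}\binom nr\,4\,(4n)^{-r}\le\tfrac43\,4^{-L}.$$
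Total variation is at most half the $L^2$ distance, and hence at most $2^{-L}$. ∎
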